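# A Deterministic Truthful (1−ε)-Optimal Cloud Auction with Polylogarithmic Capacity under Bounded Oversubscription

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud that assembles virtual machines (VMs) on demand sells bundles of $m$ resources to $n$ selfish users. Let $B$ be the ratio of capacity to the largest single demand. Zhang, Wu, Li and Lau gave an auction that is truthful and $(1-\epsilon)$-optimal in expectation. It requires $B=\Omega(m/\epsilon)$, and its running-time bound is exponential in $m$. This work gives a *deterministic* truthful auction for *arbitrary* valuations, accessed by demand queries, that runs in time polynomial in $n$, $m$ and $1/\epsilon$. It is $(1-\epsilon)$-optimal on every input if $B\ge C\kappa\,\epsilon^{-8}\log^4(nm/\epsilon)$. Here $C$ is a constant, and $\kappa$ is a publicly known bound on the ratio of potential demand to capacity. With no information about demand, $B=\tilde\Omega(\sqrt n/\epsilon^4)$ suffices. The mechanism has three modules: (1) a fractional allocation averaged over a fixed list of arrival orders, (2) a posted-price rule that rounds it, and (3) an auction in which no user affects its own prices. For explicit bid lists, a second deterministic auction needs only $B\ge 2m/\epsilon$, whatever the oversubscription.

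## I. Introduction

A geo-distributed cloud offers $K$ resource types in each of $D$ data centers. Its users combine these resources into custom VMs, and their preferences involve both complements and substitutes. The provider therefore faces a combinatorial auction with $m=KD$ goods. What makes this auction tractable is that each user is small relative to the cloud.

The VCG mechanism is truthful and optimal, but it has to solve an NP-hard problem exactly. Zhang, Wu, Li and Lau [1] avoid this by random perturbation. Their guarantees hold in expectation, their bids must shrink in proportion to $1/m$, and their time bound has $m$ in the exponent. Lavi and Swamy [2] need only logarithmic capacity, but they too obtain truthfulness only in expectation. For general valuations, the best published deterministic truthful mechanism that we know of loses a factor at least logarithmic in $m$ [3].

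This work removes that factor without randomization, provided that capacity is polylogarithmic and potential demand exceeds it by at most a polylogarithmic factor. The difficulty is a circular dependence. Good prices for one user require information about the others. Feasibility requires prices that react to what the others actually buy. Combining the two would normally let a user affect its own prices through other users' purchases. We break the cycle by dividing the users into blocks, each with a fixed internal order.

*First*, we simulate a posted-price process under polynomially many orders of the blocks. The average outcome is a fractional allocation. A user's share in it depends on the other blocks, but not on later members of its own block.

*Next*, we round within each block by a second posted-price process. The price of a resource rises when earlier members have bought more than their fractional shares, and falls when they have bought less. Each block causes only a small additive excess.

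*Finally*, we set the price scale for each user from the other users' reports. This completes a truthful auction.

Write $B_0=\Theta(\epsilon^{-8}\log^4(nm/\epsilon))$. The results are as follows.

1. For arbitrary valuations, there is a deterministic, truthful, fully polynomial $(1-\epsilon)$-optimal auction if $B\ge\kappa B_0$, where $\kappa$ is the public oversubscription ratio (Theorem 2). In particular, $B\ge\sqrt{nB_0}$ always suffices (Corollary 1).
2. If only $B\ge B_0$ holds, the auction is still truthful and feasible. On each input it is $(1-\epsilon)$-optimal for almost every assignment of users to blocks (Theorem 3).
3. For explicit bid lists, $B\ge2m/\epsilon$ suffices for a deterministic truthful $(1-\epsilon)$-optimal auction in polynomial time (Theorem 4). This condition is weaker than the small-bid assumption of [1].

We do not prove a deterministic worst-case guarantee for polylogarithmic capacity with unbounded oversubscription.

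Sec. II reviews related work and Sec. III gives the model. Sec. IV develops the auctions, Sec. V compares their guarantees with earlier ones, and Sec. VI concludes.

## II. Related Work

Randomized mechanisms for large capacities are well understood. For fixed $\epsilon$ and $B=\Omega(\log m)$, Archer *et al.* [4] obtain near-optimal welfare for known single-minded bidders. Lavi and Swamy [2] do so for general valuations, with truthfulness in expectation. The auction of [1] follows the perturbation method of Dughmi and Roughgarden [5].

Deterministic results are more restricted. Bartal *et al.* [3] handle general valuations with ratio $O(Bm^{1/(B-2)})$. For single-minded bidders and $B=\Omega(\log m)$, Briest *et al.* [6] approach ratio $e$, and Azar *et al.* [7] approach $e/(e-1)$. Dobzinski and Nisan [8] and Krysta *et al.* [9] give approximation schemes for explicit bids on one good and on a constant number of goods, respectively. Aggarwal *et al.* [10] derandomize auctions for digital goods, where the objective is revenue and supply is unlimited.

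Several of our tools come from earlier work. Exponential prices go back to Awerbuch *et al.* [11], and taking their scale from the other users' highest bid follows [3]. Our first module is a batched variant of pricing algorithms for random arrival orders [12], [13]. Our second is closest to the Exponential Pricing of Ghuge *et al.* [14], which tracks estimated consumption in a stochastic model. Here the tracked quantities are computed from the actual reports, and the analysis holds on every input. The new ingredient is the use of orders that preserve each block's internal order, which allows the two modules to be composed truthfully. Theorem 4 combines VCG prices for the linear relaxation, as in [2], with the classical observation that few agents are fractional in a convexified economy [15].

## III. System Model

### A. Cloud Resource Auction

There are $n\ge2$ users and $m$ resources. We rescale each resource so that every capacity is $B$ and every bundle lies in $[0,1]^m$. In the notation of [1], $B=1/\max_{i,k,d}(R_i^{kd}/c_{kd})$.

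User $i$ may receive one bundle from a public finite set $\mathcal A_i\subset[0,1]^m$ that contains $0$. The set may be exponentially large. It may be a list of requested bundles, as in [1], or it may contain every bundle the cloud can assemble. The user has a private valuation $v_i:\mathcal A_i\to\mathbb R_{\ge0}$ with $v_i(0)=0$. Its utility is its value minus its payment.

A *demand query* at prices $p\in\mathbb R^m_{\ge0}$ returns a bundle
$$D_i(p)\in\arg\max_{a\in\mathcal A_i}\,\big(v_i(a)-p\cdot a\big)$$
together with its value. Ties follow a fixed rule, and the answer is $0$ when the maximum is zero. For explicit bids, a query is a scan of the list. All numbers are rational, and polynomial time includes polynomial dependence on the bit length of the parameters and the answers.

The *footprint* of user $i$ is $f_{ij}=\max_{a\in\mathcal A_i}a_j$, and it is given as public input. The *oversubscription ratio* is
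$$\kappa=\frac1B\max_{j\in[m]}\sum_i f_{ij}\ \le\ \frac nB .$$

### B. Goals of Mechanism Design

We seek three properties.

(i) *Truthfulness.* Reporting $v_i$ maximizes the utility of user $i$, whatever valuations the others report. A report is one valuation, which answers all queries. We also require nonnegative payments, and nonnegative utility for truthful users.

(ii) *Near-optimal social welfare*, with all capacities respected on every input.

(iii) *Computational efficiency.* The worst-case running time is polynomial in $n$, $m$ and $1/\epsilon$.

For a probability distribution $y_i$ on $\mathcal A_i$, let $v_i(y_i)$ be its expected value and $\bar y_i$ its expected bundle. Our benchmark is
$$\mathrm{LP}=\max\Big\{\sum_i v_i(y_i)\ :\ \sum_i\bar y_{ij}\le B\ \ \forall j\in[m]\Big\}.\tag{1}$$
It is at least the optimal social welfare. For $\epsilon\in(0,1)$, put
$$\delta=\frac{\epsilon}{16},\qquad \Lambda=\Big\lceil\log_2\frac{2n^2m}{\delta}\Big\rceil,\qquad L=\frac{\delta^6B}{32\Lambda^3},\qquad B_0=\frac{1024\Lambda^4}{\delta^8}.$$
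Note that $\Lambda\ge7$.

Let $\Pi$ be a partition of the users into $G$ nonempty blocks, chosen independently of the reports. Let $\mathrm{LP}(\Pi)$ be the optimum of (1) under the additional constraints
$$\sum_{i\text{ in block }g}\bar y_{ij}\le L\qquad\forall g\in[G],\ j\in[m].\tag{2}$$

**Table I. Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$, $m$ | numbers of users, resources | $\Pi$, $G$ | partition, number of blocks |
| $B$ | capacity | $L$ | load limit of a block |
| $\kappa$ | oversubscription ratio | $V$ | price scale |
| $x_i$ | fractional share of user $i$ | $a_i$, $p^i$ | bundle and prices of user $i$ |

## IV. Auction Design

In Secs. IV-A to IV-C we fix a partition $\Pi$ with
$$B\ge 4G\Lambda/\delta^2\tag{3}$$
and compete with $\mathrm{LP}(\Pi)$. Sec. IV-D chooses $\Pi$ so that $\mathrm{LP}(\Pi)=\mathrm{LP}$. Sec. IV-E gives the separate auction for explicit bids.

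The first two modules take a scale $V\ge0$ as input. Call $V$ *admissible* if $V>0$ and no reported value exceeds $V$.

### A. A Fractional Algorithm for Social Welfare Maximization

**Algorithm design.** Let $T$ be the power of two in $[\Lambda/\delta^2,\,2\Lambda/\delta^2)$, and put
$$B_1=(1-6\delta)B,\qquad \theta=\delta T/B_1 .$$
By (3), $B_1\ge B/2>T$, so $\theta\le\delta$.

We process the blocks in $T$ batches. Prices rise with each purchase and fall after each batch. This works well when the benchmark allocation is spread evenly over the batches. The next lemma provides a single list of batch assignments that serves all benchmarks.

**Lemma 1.** *A list $\Sigma$ of maps $\sigma:[G]\to[T]$ with the following property can be constructed deterministically in time $\mathrm{poly}(n,m,1/\epsilon)$, without reading any report. For all $y_{gj}\in[0,L]$ with $\sum_g y_{gj}\le B$ for each $j$, at least a $1-\delta$ fraction of the maps in $\Sigma$ satisfy*
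$$\sum_{g:\sigma(g)=t}y_{gj}\le(1+\delta)\frac BT\qquad\forall t\in[T],\ j\in[m].\tag{4}$$

The proof is given in Appendix A.

**Algorithm steps.**

> **Algorithm 1: The Fractional Allocation** (input: scale $V$)
>
> 1. For each $\sigma\in\Sigma$, start with $q_j=\delta\theta V/m$ for all $j$. Then, for $t=1,\dots,T$:
>    - Visit the blocks with $\sigma(g)=t$ in increasing order, and the users of each block in increasing order. At user $i$, set $a_i^\sigma=D_i(q)$ and then $q_j\leftarrow q_j(1+\theta a^\sigma_{ij})$ for all $j$.
>    - After the batch, set $q\leftarrow q/(1+\delta)$.
> 2. Return, for each $i$, the distribution $x_i$ of $a_i^\sigma$ for uniform $\sigma\in\Sigma$.

**Analysis.** Every run respects the capacities, and most runs have high welfare.

**Lemma 2.** *If $V$ is admissible, then $\sum_i\bar x_{ij}\le(1+\delta)^2B_1$ for every $j$, and*
$$\sum_i v_i(x_i)\ge(1-9\delta)\,\mathrm{LP}(\Pi)-\delta V.$$

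The proof is given in Appendix B.

### B. The Deterministic Rounding Algorithm

**Algorithm design.** Each user takes its favorite bundle at the current prices of its block. That bundle need not lie in the support of $x_i$. The analysis uses only that the user likes it at least as much as $x_i$. Afterwards, the prices are corrected by the difference between the bundle and $\bar x_i$.

**Algorithm steps.**

> **Algorithm 2: Rounding by Posted Prices** (input: $V$ and $x_1,\dots,x_n$)
>
> For each block separately:
>
> 1. Start with $p_j=\delta^2V/(mn)$ for all $j$.
> 2. Visit the users of the block in increasing order. At user $i$, record $p^i=p$ and $a_i=D_i(p^i)$. Then set $p_j\leftarrow p_j\big(1+\delta(a_{ij}-\bar x_{ij})\big)$ for all $j$.

**Analysis.** Alg. 2 has two properties.

**(i) It preserves welfare and nearly preserves loads.**

**Lemma 3.** *If $V$ is admissible, then for any distributions $x_1,\dots,x_n$:*

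*(a) $\sum_i v_i(a_i)\ge\sum_i v_i(x_i)-\delta V$;*

*(b) $(1-\delta)\sum_i a_{ij}\le(1+\delta)\sum_i\bar x_{ij}+G\Lambda/\delta$ for every $j$;*

*(c) $\|p^i\|_1\le\delta V+\delta\sum_l v_l(a_l)$ for every $i$.*

The proof is given in Appendix C.

**(ii) After Alg. 1, it lets no user affect its own prices.**

**Lemma 4.** *Fix any $V\ge0$, and run Alg. 2 on the output of Alg. 1. Then $p^i$ does not depend on the report of user $i$.*

*Proof.* Let $l$ precede $i$ in their common block. Every run of Alg. 1 visits $l$ before $i$. Hence no $a_l^\sigma$ depends on the report of $i$, and neither does $x_l$. The vector $p^i$ is determined by $V$ and by the pairs $(a_l,\bar x_l)$ of these users $l$. Since $a_l=D_l(p^l)$, the claim follows by induction along the block. ∎

User $i$ does affect the purchases made in other blocks. Those purchases are never used in its own block.

### C. The Truthful VM Auction

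It remains to choose the scale.

> **Algorithm 3: The Deterministic Auction Mechanism**
>
> 1. Find each user's largest value by a demand query at zero prices.
> 2. For each user $i$, let $V_i$ be the largest value of any other user. Run Algs. 1 and 2 with scale $V_i$, and take $p^i$ from this run.
> 3. Give user $i$ the bundle $D_i(p^i)$ and charge $p^i\cdot D_i(p^i)$.

**Theorem 1.** *Let $\Pi$ satisfy (3). For arbitrary valuations, Alg. 3 is deterministic, truthful and feasible. It uses $\mathrm{poly}(n,m,1/\epsilon)$ time and demand queries, and its social welfare is at least $\mathrm{LP}(\Pi)-\epsilon\,\mathrm{LP}$.*

*Proof.* *Truthfulness.* The scale $V_i$ does not depend on the report of $i$, so by Lemma 4 neither does $p^i$. A truthful user receives a utility-maximizing bundle at these prices. The prices are nonnegative, and the empty bundle is free.

*Feasibility.* Let $V$ be the largest reported value, held by user $i^*$. If $V=0$, everyone receives the empty bundle and there is nothing to prove. Otherwise $V$ is admissible, and $V_i=V$ for all $i\ne i^*$. Let $a_1,\dots,a_n$ be the bundles in the run with scale $V$. Lemmas 2 and 3(b), together with (3), give
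$$(1-\delta)\sum_i a_{ij}\le(1+\delta)^3(1-6\delta)B+\frac{\delta B}{4}\le(1-2\delta)B,$$
where we used $(1+\delta)^3(1-6\delta)\le1-3\delta$. Therefore
$$\sum_i a_{ij}\le(1-\delta)B\le B-1.\tag{5}$$
The actual allocation differs from $(a_i)$ only in the bundle of $i^*$, so it is feasible.

*Welfare.* Any single bundle is feasible, so $V\le\mathrm{LP}$. By Lemmas 2 and 3(a),
$$\sum_i v_i(a_i)\ge(1-9\delta)\,\mathrm{LP}(\Pi)-2\delta V\ge\mathrm{LP}(\Pi)-11\delta\,\mathrm{LP}.$$

We claim that the prices $p$ actually offered to $i^*$ satisfy $\|p\|_1\le2\delta\,\mathrm{LP}$. If $V_{i^*}=0$, they are zero. Otherwise, replace $v_{i^*}$ by the zero valuation. This leaves $p$ unchanged, by Lemma 4, and makes $V_{i^*}$ admissible. The derivation of (5) shows that the modified run is feasible, so its welfare is at most $\mathrm{LP}$. Lemma 3(c) now gives the claim.

User $i^*$ therefore has utility, and hence value, at least $V-2\delta\,\mathrm{LP}\ge v_{i^*}(a_{i^*})-2\delta\,\mathrm{LP}$. The total welfare is at least $\mathrm{LP}(\Pi)-13\delta\,\mathrm{LP}$, and $13\delta<\epsilon$.

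*Running time.* The numbers $V_i$ take at most two values, so there are $O(n|\Sigma|)$ queries. Each price in Alg. 1 is a product of at most $n+T+1$ rationals of polynomial length. Each $\bar x_{ij}$ is an average of $|\Sigma|$ query answers. Each price in Alg. 2 is a product of at most $n+1$ rationals of polynomial length. All arithmetic can thus be done exactly in polynomial time. ∎

### D. Choosing the Blocks

More blocks make (2) easier to satisfy, while (3) limits their number. We take the largest number allowed.

**Lemma 5.** *Suppose $B_0\le B<n$, and let $G^*=\lfloor\delta^2B/(4\Lambda)\rfloor$. Let $z_1,\dots,z_n\in[0,1]^m$ satisfy $\sum_i z_{ij}\le B^2/B_0$ for every $j$. Call a map $[n]\to[G^*]$ light if, in every block, the vectors $z_i$ sum to at most $L$ in every coordinate. A light map can be found deterministically in polynomial time. Moreover, all but a $2^{-\Lambda}$ fraction of the maps are light.*

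The proof is given in Appendix D. After empty blocks are discarded, any map into $[G^*]$ gives a partition satisfying (3). The main result follows.

**Theorem 2.** *Suppose that the footprints are public and $B\ge\kappa B_0$. For arbitrary valuations, there is a deterministic truthful auction that uses $\mathrm{poly}(n,m,1/\epsilon)$ time and demand queries, and always returns a feasible allocation with social welfare at least $(1-\epsilon)\mathrm{LP}$.*

*Proof.* If $\kappa\le1$, give every user its favorite bundle for free. Otherwise $B_0\le B<\kappa B\le n$, and $\sum_i f_{ij}\le\kappa B\le B^2/B_0$. Apply Lemma 5 to the footprints. The resulting partition $\Pi$ does not depend on the reports. Since $\bar y_{ij}\le f_{ij}$, every solution of (1) satisfies (2). Hence $\mathrm{LP}(\Pi)=\mathrm{LP}$, and Theorem 1 applies. ∎

Since $\kappa\le n/B$, we also obtain a guarantee that needs no knowledge of what users want.

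**Corollary 1.** *The conclusion of Theorem 2 holds whenever $B\ge32\sqrt n\,\Lambda^2/\delta^4$, even if every user may ask for every bundle.*

Heavy oversubscription can hurt Alg. 3 only when the optimal winners are concentrated in particular blocks. For a given input, this is rare.

**Theorem 3.** *Suppose $B_0\le B<n$, with no restriction on $\kappa$. For every valuation profile, Alg. 3 has welfare at least $(1-\epsilon)\mathrm{LP}$ for all but a $1/(n^2m)$ fraction of the assignments $[n]\to[G^*]$. It is truthful and feasible for every fixed assignment.*

*Proof.* Take an optimal solution $y$ of (1), and apply Lemma 5 to $z_i=\bar y_i$. The coordinate sums are at most $B\le B^2/B_0$. Every light assignment has $\mathrm{LP}(\Pi)=\mathrm{LP}$, and $2^{-\Lambda}\le1/(n^2m)$. Now apply Theorem 1. ∎

### E. An Auction for Explicit Bids under the Small-Bid Assumption

Suppose now that each user lists bids $(a,b)$, each a bundle with its value, and may win at most one of them. Every list includes $(0,0)$. The listed bundles may be public. They may also be private, in which case a bundle is worth the highest bid that it contains.

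Assume $B\ge2m$ and put $B'=B-m$. Let $F(c)$ be the optimum of (1) with capacity vector $c$, and let $F_{-i}(c)$ be the same optimum without user $i$. We price a bundle by the harm it does to the other users' *fractional* optimum:
$$P_i(a)=F_{-i}(B'\mathbf 1)-F_{-i}(B'\mathbf 1-a).$$

> **Algorithm 4: The Auction for Explicit Bids**
>
> 1. Compute an optimal vertex $y$ of (1), with one variable per bid and capacity $B'$.
> 2. If $y_i$ is concentrated on one bid, give user $i$ that bid. Otherwise give it a listed bid $(a,b)$ that maximizes $b-P_i(a)$.
> 3. Charge each user $i$ the price $P_i$ of its bundle.

**Theorem 4.** *For explicit bids and $B\ge2m$, Alg. 4 is deterministic, truthful and feasible. It runs in time polynomial in the input size, and its social welfare is at least $(1-2m/B)\mathrm{LP}$.*

The proof is given in Appendix E.

## V. Performance Evaluation

Our evaluation is analytical, and we report no simulations. Table II compares guarantees, with $N$ denoting the number of bids. Every row except the first runs in polynomial time when $m$ is part of the input.

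**Table II. Truthful mechanisms for large capacities**

| Mechanism | Valuations | Truthfulness | Capacity required | Fraction of optimum |
|---|---|---|---|---|
| [1] | explicit bids | in expectation | $2m(2+1/\epsilon)$ | $1-\epsilon$ in expectation |
| [2] | general | in expectation | $\Omega(\log m)$, fixed $\epsilon$ | $1-\epsilon$ in expectation |
| [3] | general | deterministic | logarithmic | $\Omega(1/\log m)$ |
| [7] | single-minded | deterministic | $\Omega(\log m)$, fixed $\epsilon$ | $1-1/e-\epsilon$ |
| Theorem 2 | general, public footprints | deterministic | $\kappa B_0$ | $1-\epsilon$ |
| Corollary 1 | general | deterministic | $\sqrt{nB_0}$ | $1-\epsilon$ |
| Theorem 4 | explicit bids | deterministic | $2m/\epsilon$ | $1-\epsilon$ |

Theorem 4 covers every instance to which the welfare guarantee of [1] applies. It replaces an expected time bound of $O(mN^{8m+1}/\epsilon^{2m})$ by the solution of $O(N+n)$ linear programs.

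Theorem 2 improves the dependence of capacity on $m$ from linear to polylogarithmic when $\kappa$ is at most polylogarithmic. This is the case when capacity grows in proportion to total demand. The constant in $B_0$ is very large and has not been optimized, so the improvement is asymptotic.

## VI. Concluding Remarks

This work gives a deterministic truthful approximation scheme for arbitrary valuations when capacity is polylogarithmic and oversubscription is publicly bounded. Lemma 3 applies to any fractional allocation. Lemma 4 needs only that a user's share does not depend on later members of its block. Any fractional algorithm with that property can therefore be rounded by truthful posted prices, given a value scale, even if the algorithm has no incentive guarantee of its own.

The dependence on $\kappa$ comes from fixing the blocks in advance. If the valuable users of a resource all lie in one block, $\mathrm{LP}(\Pi)$ can be much smaller than $\mathrm{LP}$. This paper does not determine whether polylogarithmic capacity alone suffices for a deterministic truthful $(1-\epsilon)$-optimal auction in polynomial time.

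## References

[1] X. Zhang, C. Wu, Z. Li and F. C. M. Lau, "A truthful (1−ε)-optimal mechanism for on-demand cloud resource provisioning," arXiv:1611.07619, 2016.

[2] R. Lavi and C. Swamy, "Truthful and near-optimal mechanism design via linear programming," *J. ACM*, 2011.

[3] Y. Bartal, R. Gonen and N. Nisan, "Incentive compatible multi unit combinatorial auctions," *TARK*, 2003.

[4] A. Archer, C. Papadimitriou, K. Talwar and É. Tardos, "An approximate truthful mechanism for combinatorial auctions with single parameter agents," *SODA*, 2003.

[5] S. Dughmi and T. Roughgarden, "Black-box randomized reductions in algorithmic mechanism design," *FOCS*, 2010.

[6] P. Briest, P. Krysta and B. Vöcking, "Approximation techniques for utilitarian mechanism design," *STOC*, 2005.

[7] Y. Azar, I. Gamzu and S. Gutner, "Truthful unsplittable flow for large capacity networks," *SPAA*, 2007.

[8] S. Dobzinski and N. Nisan, "Mechanisms for multi-unit auctions," *JAIR*, 2010.

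[9] P. Krysta, O. Telelis and C. Ventre, "Mechanisms for multi-unit combinatorial auctions with a few distinct goods," *JAIR*, 2015.

[10] G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica and M. Sudan, "Derandomization of auctions," *STOC*, 2005.

[11] B. Awerbuch, Y. Azar and S. Plotkin, "Throughput-competitive on-line routing," *FOCS*, 1993.

[12] S. Agrawal and N. Devanur, "Fast algorithms for online stochastic convex programming," *SODA*, 2015.

[13] A. Gupta and M. Molinaro, "How the experts algorithm can help solve LPs online," *Math. Oper. Res.*, 2016.

[14] R. Ghuge, S. Singla and Y. Wang, "Single-sample and robust online resource allocation," arXiv:2505.02963, 2025.

[15] R. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, 1969.

[16] J. Naor and M. Naor, "Small-bias probability spaces: efficient constructions and applications," *SIAM J. Comput.*, 1993.

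[17] P. Raghavan, "Probabilistic construction of deterministic algorithms: approximating packing integer programs," *JCSS*, 1988.

## Appendix A. Proof of Lemma 1

We use the following theorem of Naor and Naor [16]. Given $\ell$ and $\beta\in(0,1)$, one can construct deterministically, in time $\mathrm{poly}(\ell,1/\beta)$, a list of vectors in $\{\pm1\}^\ell$ on which every nonempty product of distinct coordinates has average at most $\beta$ in absolute value.

Put
$$Q=2mT/\delta,\qquad k=2\lceil\log_TQ\rceil,\qquad \beta=(TQ)^{-5},\qquad \mu=B/T.$$
Apply the theorem with $\ell=G\log_2T$, and read each vector as a map $[G]\to[T]$. This defines $\Sigma$.

We have $Q\le T^{k/2}\le TQ$. Since $T>2^{10}$ and $\Lambda\ge7$, we also have $k\le4+\Lambda/5\le\Lambda$. Using $T^2\le4\Lambda^2/\delta^4$, we get
$$\frac{8kL}{\delta^2\mu}\le\frac{T\delta^4}{4\Lambda^2}\le\frac1T.\tag{6}$$

Fix $t$ and $j$, and let
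$$Z=\sum_g y_{gj}\Big(\mathbf 1[\sigma(g)=t]-\frac1T\Big).$$
If (4) fails for this pair, then $Z>\delta\mu$.

First let $\sigma$ be uniform over all maps. The summands of $Z$ are independent, centered and at most $L$ in absolute value. Their variances sum to at most $L\mu$. Let $\lambda=\sqrt{k/(L\mu)}$. By (6), $\lambda L\le1$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$\mathbb E\,e^{\pm\lambda Z}\le e^{\lambda^2L\mu}=e^k.$$
Since $k$ is even, $(\lambda Z)^k/k!\le\cosh(\lambda Z)$. Hence
$$\mathbb E\,Z^k\le k!\,\lambda^{-k}e^k\le(8kL\mu)^{k/2}.$$

Now write $Z$ as a multilinear polynomial in the $\ell$ signs. Each term $\mathbf 1[\sigma(g)=t]-1/T$ has $T-1$ coefficients, each equal to $\pm1/T$. The absolute values of the coefficients of $Z$ therefore sum to at most $B$, and those of $Z^k$ sum to at most $B^k$. It follows that the average of $Z^k$ over $\Sigma$ exceeds its uniform expectation by at most $\beta B^k$.

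By Markov's inequality, (6) and $1/\delta\le T$,
$$\Pr_{\sigma\in\Sigma}[Z>\delta\mu]\le\Big(\frac{8kL}{\delta^2\mu}\Big)^{k/2}+\beta\Big(\frac T\delta\Big)^k\le T^{-k/2}+\beta T^{2k}\le\frac2Q.$$
A union bound over the $mT$ pairs gives a failure fraction of at most $\delta$. ∎

## Appendix B. Proof of Lemma 2

Fix $\sigma$ and let $\Phi=\sum_jq_j$. Initially $\Phi=\delta\theta V$. User $i$ increases $\Phi$ by exactly $\theta\,q\cdot a_i^\sigma$, where $q$ is the price vector it faces.

*Loads.* A demanded bundle has nonnegative utility, so $q\cdot a_i^\sigma\le V$. Thus $\Phi\le2n\theta V$ throughout the run. The ratio of the final to the initial value of any $q_j$ is then at most $2nm/\delta\le e^\Lambda$. Taking logarithms and using $\Lambda\le\delta^2T$,
$$\sum_i\ln(1+\theta a^\sigma_{ij})\le\Lambda+T\ln(1+\delta)\le(1+\delta)\delta T.$$
Since $\theta\le\delta$, each term on the left is at least $\theta a^\sigma_{ij}/(1+\delta)$. Hence
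$$\sum_ia^\sigma_{ij}\le(1+\delta)^2\delta T/\theta=(1+\delta)^2B_1.$$
Averaging over $\Sigma$ gives the first claim.

*Welfare.* Let $y$ attain $\mathrm{LP}(\Pi)$, and let $y_{gj}$ be the load that block $g$ places on resource $j$ under $y$. Suppose that $\sigma$ satisfies (4) for these loads. Put
$$\alpha=\frac{1-6\delta}{(1+\delta)^2}\in[1-8\delta,\,1].$$
The utility of $a_i^\sigma$ is nonnegative and at least the expected utility of $y_i$. It is therefore at least $\alpha$ times the latter, which means
$$q\cdot a_i^\sigma\le v_i(a_i^\sigma)-\alpha v_i(y_i)+\alpha\,q\cdot\bar y_i.\tag{7}$$

Let $\Phi_t$ be the value of $\Phi$ at the end of batch $t$, just before the division by $1+\delta$. Prices only rise within a batch. By (4), the terms $\theta\alpha\,q\cdot\bar y_i$ of batch $t$ sum to at most
$$\theta\alpha(1+\delta)\frac BT\,\Phi_t=\frac{\delta}{1+\delta}\,\Phi_t.$$
This is exactly the amount that the division removes from $\Phi$. Multiplying (7) by $\theta$ and summing over the run gives
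$$0\le\Phi_{\rm final}\le\delta\theta V+\theta\Big(\sum_iv_i(a_i^\sigma)-\alpha\,\mathrm{LP}(\Pi)\Big).$$
The run therefore has welfare at least $\alpha\,\mathrm{LP}(\Pi)-\delta V$.

By Lemma 1, this holds for at least a $1-\delta$ fraction of the runs. The other runs have nonnegative welfare, and $(1-\delta)\alpha\ge1-9\delta$. The second claim follows. ∎

## Appendix C. Proof of Lemma 3

Fix a block and let $\Psi=\sum_jp_j$. Initially $\Psi=\delta^2V/n$, and all prices stay positive. Because $a_i$ is demanded at $p^i$, user $i$ changes $\Psi$ by
$$\delta\,p^i\cdot(a_i-\bar x_i)\le\delta\big(v_i(a_i)-v_i(x_i)\big).\tag{8}$$

Sum (8) over the block. Since the final $\Psi$ is positive, the block's welfare falls short of its fractional welfare by at most $\delta V/n$. There are at most $n$ blocks, which proves (a).

Summing (8) over the users before $i$, and dropping the terms $-v_l(x_l)$, proves (c).

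The same summation shows that $\Psi\le2\delta nV$ throughout. The ratio of the final to the initial value of any $p_j$ is thus at most $2n^2m/\delta\le e^\Lambda$. We have $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, and $(a_{ij}-\bar x_{ij})^2\le a_{ij}+\bar x_{ij}$. With sums taken over the block,
$$\Lambda\ge\sum_i\ln\big(1+\delta(a_{ij}-\bar x_{ij})\big)\ge\delta(1-\delta)\sum_ia_{ij}-\delta(1+\delta)\sum_i\bar x_{ij}.$$
Dividing by $\delta$ and adding over the $G$ blocks proves (b). ∎

## Appendix D. Proof of Lemma 5

From $B_0\le B<n$ we get $\delta^2B/(8\Lambda)\le G^*\le n$ and $L\ge32\Lambda/\delta^2\ge4\Lambda$. Hence, for every $j$,
$$\frac1{G^*}\sum_iz_{ij}\le\frac{8\Lambda}{\delta^2B}\cdot\frac{B^2}{B_0}=\frac L4.$$

Assign the users to blocks independently and uniformly, and let
$$X=\sum_{g,j}\ \prod_{i\text{ in block }g}(1+z_{ij}).$$
Then
$$\mathbb E X=\sum_{g,j}\prod_i\Big(1+\frac{z_{ij}}{G^*}\Big)\le mG^*e^{L/4}\le2^{\Lambda+3L/8}.$$

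Since $1+s\ge2^s$ on $[0,1]$, every block load is at most $\log_2X$. An assignment with $X\le2^\Lambda\,\mathbb EX$ therefore has all loads at most $2\Lambda+3L/8\le L$, and is light. By Markov's inequality, at most a $2^{-\Lambda}$ fraction of the assignments violate this bound on $X$.

For the construction, use the method of conditional expectations [17]. Given a partial assignment, the conditional expectation of $X$ is an explicit sum of $mG^*$ products. Assign each user in turn to a block that minimizes it. The result has $X\le\mathbb EX$. ∎

## Appendix E. Proof of Theorem 4

Write $F^*=F(B'\mathbf 1)$. Since $B'\ge m\ge1$, all prices $P_i(a)$ are defined. The program in Step 1 has $n$ equations, one per user, and $m$ capacity constraints. A vertex thus has at most $n+m$ positive variables. Each user has at least one of them, so at most $m$ users have more than one. Call these users *fractional*.

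*Truthfulness.* The function $P_i$ does not depend on the report of $i$. It is nondecreasing, and $P_i(0)=0$. Suppose that $y_i$ is concentrated on the bid $(a^*,b^*)$. For every listed bid $(a,b)$ of user $i$, optimality of $y$ gives
$$b+F_{-i}(B'\mathbf 1-a)\le F^*=b^*+F_{-i}(B'\mathbf 1-a^*).$$
Hence $(a^*,b^*)$ maximizes $b-P_i(a)$ over the list. Fractional users receive such a maximizer by construction.

When bundles are private, any bundle contains a listed bid of the same value, and by monotonicity that bid costs no more. In both cases, a truthful user receives a best bundle under prices that it cannot affect.

*Feasibility.* The non-fractional users consume at most $B'$ of each resource. The fractional users consume at most $m$. The total is at most $B$.

*Welfare.* Scaling a fractional solution gives
$$F_{-i}(B'\mathbf 1-a)\ge F_{-i}\big((B'-1)\mathbf 1\big)\ge(1-1/B')\,F_{-i}(B'\mathbf 1).$$
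So $P_i(a)\le F^*/B'$ for every bundle $a$. A fractional user therefore obtains utility, and hence value, at least its highest bid minus $F^*/B'$. Its highest bid is at least its contribution to $F^*$. Scaling once more gives $F^*\ge(B'/B)\,\mathrm{LP}$. The welfare is thus at least
$$\Big(1-\frac m{B'}\Big)F^*\ge\Big(1-\frac m{B'}\Big)\frac{B'}B\,\mathrm{LP}=\Big(1-\frac{2m}B\Big)\mathrm{LP}.$$

*Running time.* The algorithm solves one linear program in Step 1, and at most one more for each listed bid, including the empty bids. ∎
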